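# The Sparsity Threshold of Smooth Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization makes an optimal transport (OT) plan a Lipschitz function of the cost matrix. Entropy does so with a constant of optimal order, but it fills the entire plan. The squared 2-norm creates zeros, but gives no control over their number. In this paper, we determine how sparse a smooth plan can be. When the $m\times n$ cost matrix ranges over a family of dimension $p$, the threshold is exactly $D=m+n-1+p$ nonzero entries. Below it, accurate plans cannot in general be chosen continuously. With $D\le s<mn$ nonzeros and fixed $m,n$, the best worst-case Lipschitz constant at accuracy $\varepsilon$ has order $\varepsilon^{-1-p/(s+1-D)}$. Our upper bounds come from a new random, strongly convex regularizer. It can be as smooth as entropy, up to an absolute constant, while producing $O(D\log(\log(mn)/\varepsilon))$ nonzeros simultaneously for all marginals and all costs in the family. It also admits a Sinkhorn-like algorithm whose iterates are all sparse. For point clouds in $\mathbb R^d$, we show that $d+1$ nonzeros per point are asymptotically necessary and sufficient.

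## 1 Introduction

An OT problem between $m$ sources and $n$ targets always has a solution with at most $m+n-1$ nonzero entries. That solution jumps when the costs change, which is an obstacle when the plan is one layer of a model trained by gradient methods. Entropic regularization (Cuturi, 2013) removes the jumps, at the price of making all $mn$ entries positive. Blondel, Seguy and Rolet (2018) proposed to obtain smoothness and sparsity together by using other strongly convex regularizers, such as the squared 2-norm.

Their plans are very sparse in experiments, but they come with no bound on the number of nonzeros. For a constant cost and uniform marginals, the squared 2-norm returns a full matrix. Liu, Puigcerver and Blondel (2023) therefore imposed explicit cardinality constraints, which brings back the jumps. This leaves the basic question open: *how many nonzero entries does a smooth, accurate plan need?*

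**Our contributions.** We show that the answer is governed by the dimension $p$ of the set of possible costs, for instance the number of trainable parameters. Each parameter costs exactly one more nonzero entry.

We first construct a random regularizer whose plans, on the given family, are soft-thresholded scalings of a perturbed Gibbs kernel (§3). We then give a fixed-point obstruction that applies to every continuous solver, whether or not it comes from a regularizer (§4).

The two directions meet at $D=m+n-1+p$ (§5). Above this threshold, they also give the exact exponent in the trade-off between sparsity, smoothness and accuracy. Table 1 shows the dependence on the problem size. To our knowledge, these are the first worst-case bounds of this kind for a strongly convex regularizer.

Finally, we treat point clouds, arbitrary convex cost families and general linear programs (§6).

| Method | Lipschitz constant in the cost | Nonzeros, worst case |
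|---|---|---|
| Unregularized | discontinuous | $m+n-1$ |
| Entropy | $\log N/\varepsilon$ | $mn$ |
| Squared 2-norm | finite | $mn$ |
| Theorem 1(i) | $O(\log N/\varepsilon)$ | $O(D\log(\log N/\varepsilon))$ |
| Theorem 1(ii), any $\eta>0$ | $(O(\log N/\varepsilon))^{1+2/\eta}$ | $(1+\eta)D$ |
| Every continuous solver (Theorem 2) | unrestricted | at least $(1-4\varepsilon)D$ |

*Table 1: Guarantees at accuracy $\varepsilon$ on families of dimension $p$ with $R=O(1)$ (Definition 2). Here $N=mn$.*

**Notation.** We assume $m,n\ge2$ and $\varepsilon\in(0,1]$. We identify $m\times n$ matrices with vectors in $\mathbb R^N$ and write $t_\nu$ or $t_{ij}$ for the entries of $T$. Norms, exponentials and the positive part $[\cdot]_+$ act entrywise. The probability simplex is $\triangle^N$. The matrix $\alpha\oplus\beta$ has entries $\alpha_i+\beta_j$. We write $\operatorname{osc}$ for maximum minus minimum, and $\|T\|_{(s)}$ for the sum of the $s$ largest entries of $T\ge0$. The covering number $\mathcal N(\mathcal C,r)$ is the least number of closed $\infty$-norm balls of radius $r$ that cover $\mathcal C$.

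## 2 Background

**Optimal transport.** Marginals $a\in\triangle^m$ and $b\in\triangle^n$ are taken to be positive. Let $\mathcal U(a,b)$ be the set of nonnegative matrices with these row and column sums, and let
$$\mathrm{OT}(a,b,C)=\min_{T\in\mathcal U(a,b)}\langle T,C\rangle .$$
A *solver* for $(a,b)$ is a map $C\mapsto T(C)$ from $\mathbb R^N$ to $\mathcal U(a,b)$. We call it

- *$\varepsilon$-accurate* if $\langle T(C),C\rangle\le \mathrm{OT}(a,b,C)+\varepsilon$ for all $C$;
- *$L$-Lipschitz* if $\|T(C)-T(C')\|_1\le L\|C-C'\|_\infty$ for all $C,C'$;
- *$s$-sparse on $\mathcal C$* if $T(C)$ has at most $s$ nonzeros for all $C\in\mathcal C$.

**Convex analysis.** Regularizers are the usual source of such maps.

**Definition 1** (Smoothing regularizer). *A continuous function $\Omega:\triangle^N\to\mathbb R$ is an $(\varepsilon,L)$-regularizer if $\operatorname{osc}\Omega\le\varepsilon$ and $\Omega$ is $\frac1L$-strongly convex in the 1-norm. Its plan is*
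$$T_\Omega(a,b,C)=\operatorname*{argmin}_{T\in\mathcal U(a,b)}\ \langle T,C\rangle+\Omega(T).$$

Comparison with an optimal plan shows that $T_\Omega$ is $\varepsilon$-accurate. Adding the optimality inequalities for two costs gives $\|T-T'\|_1^2\le L\langle T-T',C'-C\rangle$, so $T_\Omega$ is $L$-Lipschitz. It is the gradient in $C$ of the regularized OT value, which is therefore $L$-smooth.

Scaled negative entropy is an $(\varepsilon,\log N/\varepsilon)$-regularizer. This order is optimal for $m=n$ and uniform marginals. Indeed, take $c_{ij}=x_{(j-i)\bmod n}$ and sum the plan along cyclic diagonals. This turns a solver into an $\varepsilon$-accurate, $L$-Lipschitz soft minimum $\mathbb R^n\to\triangle^n$. Every such map has $L\ge\log_2(n)/(4\varepsilon)$ (Epasto et al., 2020, Theorem 4.4).

**Cost families.** We measure the size of a family by its covering numbers.

**Definition 2** (Dimension). *Let $p\ge0$ be an integer and $R\ge1$. A family $\mathcal C\subseteq[0,1]^N$ has dimension $p$, with constant $R$, if $\mathcal N(\mathcal C,r)\le(R/r)^p$ for all $r\in(0,1]$. We then set $D=m+n-1+p$.*

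A single cost has dimension 0. A $\rho$-Lipschitz image of the unit ball of a $p$-dimensional normed space has dimension $p$, with $R=1+2\rho$.

## 3 Random primal ↔ Thresholded dual

### 3.1 The regularizer

The construction has three parameters: an integer $1\le k\le N$, a budget $\sigma>0$ and a number $\lambda\ge1$. We set
$$\ell=2\log N,\qquad \gamma=\frac{\varepsilon}{2\ell},\qquad q=9e^\lambda,\qquad w=\frac\gamma q,\qquad A=1+\frac\sigma k .$$
Let $F(u)=e^u-1-u$ for $u\ge0$ and $F(u)=0$ for $u<0$. For $U\in\mathbb R^N$, define
$$Z(U)=\frac1k\sum_\nu e^{u_\nu},\qquad f_0(U)=\frac1k\sum_\nu F(u_\nu),\qquad f(U)=f_0(U)+A\,F\Big(\log\frac{Z(U)}A\Big).$$
The function $f$ is convex, because $\log Z$ is convex and $F$ is convex and nondecreasing.

**Definition 3** (Random thresholded entropy). *Let $\Xi$ have independent exponential entries $\xi_\nu$ of mean 1, and let $f^*$ be the convex conjugate of $f$. We define*
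$$\Omega(T)=w f^*(T)-\gamma\langle\Xi,T\rangle .$$

The noise is drawn once and then kept fixed. The two terms of $f$ play different roles, as the gradient shows:
$$\nabla f(U)=\frac1k\big[e^U-1\big]_++\Big[1-\frac A{Z(U)}\Big]_+\frac{e^U}k. \tag{1}$$
The first term creates zeros. The second is dense, and it switches on only when $Z(U)>A$. It keeps the regularizer strongly convex on the whole simplex.

**Proposition 1** (Smoothness). *If $\max_\nu\xi_\nu\le\ell$, then $\Omega$ is an $(\varepsilon,L)$-regularizer with $L=2(A+1)/w$.*

The proof is in Appendix A.1.

### 3.2 Thresholded dual formulation

When the second term of (1) is off, the problem has a simple dual. Define
$$U(\alpha,\beta)=\frac{\alpha\oplus\beta-C+\gamma\Xi}w,\qquad T(\alpha,\beta)=\frac1k\big[e^{U(\alpha,\beta)}-1\big]_+,$$
$$\Phi(\alpha,\beta)=\alpha^\top a+\beta^\top b-wf_0(U(\alpha,\beta)).$$
We also use the soft count $\operatorname{cnt}(U)=\sum_\nu\min\{1,e^{u_\nu}\}$.

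**Proposition 2** (Thresholded dual). *The concave function $\Phi$ attains its maximum, and $T(\alpha,\beta)\in\mathcal U(a,b)$ at every maximizer. If a maximizer satisfies $\operatorname{cnt}(U(\alpha,\beta))\le\sigma$, then $T_\Omega(a,b,C)=T(\alpha,\beta)$, and this plan has at most $\sigma$ nonzeros.*

The proof is in Appendix A.2.

### 3.3 Controlling near-ties

It remains to bound the soft count. A plan has total mass 1, so fewer than $k$ scores $u_\nu$ can exceed 1. A large support therefore requires many scores in $(0,1]$. However, exponential noise is memoryless: a score that crosses 0 typically overshoots it by about $q$. The next lemma makes this observation uniform over a whole set of scores.

Let $\operatorname{clip}$ project each entry onto $[-q\ell,\ell]$.

**Lemma 1** (Few near-ties). *Let $\mathcal Y\subseteq\mathbb R^N$ be a deterministic set with $\mathcal N(\operatorname{clip}\mathcal Y,1)\le M$. With probability at least $1-2/N$, we have $\max_\nu\xi_\nu\le\ell$, and every $U\in\mathcal Y+q\Xi$ with $\sum_\nu[e^{u_\nu}-1]_+=k$ satisfies*
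$$\operatorname{cnt}(U)\le2(k-1)+\frac{\log(NM)}\lambda .$$

The proof is in Appendix A.3. In our application, $\mathcal Y$ has $D$ degrees of freedom: $p$ from the cost and $m+n-1$ from the dual variables. Thus $\log M$ grows like $D\lambda$, which explains the threshold.

**Solving the optimization problem.** We can maximize $\Phi$ by alternating exact updates of $\alpha$ and $\beta$. Appendix B shows that every iterate obeys the same sparsity bound as the solution, and that marginal error $\delta$ is reached within $O(1+L/\delta)$ updates.

## 4 Continuous solver ↔ Fixed point

We now turn to the obstruction. An adversary would like to raise the cost of the entries that the solver uses most. A discontinuous solver can always move its mass elsewhere. For a continuous solver, there is a cost at which the adversary's prediction is correct.

**Lemma 2** (Self-penalizing cost). *Let $S$ be a set of entries that meets every row and column. Let $(a,b)$ be the marginals of the uniform distribution $P$ on $S$, and let $h>0$. Suppose that for each $\theta\in[0,1]^S$, a cost $C(\theta)$ differs by a matrix $\alpha\oplus\beta$ from a matrix $\bar C(\theta)$ with*
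$$\bar c_\nu(\theta)=h\theta_\nu\quad(\nu\in S),\qquad \bar c_\nu(\theta)\ge h\quad(\nu\notin S).$$
*Let $T(\theta)\in\mathcal U(a,b)$ be continuous in $\theta$ and within $\varepsilon$ of optimal for $C(\theta)$. Then, for every integer $s\ge1$, some $\theta$ satisfies*
$$\|T(\theta)\|_{(s)}\le\frac s{|S|}+\frac\varepsilon h .$$
*In particular, if every $T(\theta)$ has at most $s$ nonzeros, then $s\ge(1-\varepsilon/h)|S|$.*

*Proof.* Let $\Theta=\{\theta\in[0,1]^S:\sum_\nu\theta_\nu\le s\}$, and let $\Pi$ be the Euclidean projection onto $\Theta$. By Brouwer's theorem, the map $\theta\mapsto\Pi(\theta+T(\theta)|_S)$ has a fixed point $\theta\in\Theta$. Write $T=T(\theta)$. The fixed-point condition says that $\theta$ maximizes $\langle\cdot,T|_S\rangle$ over $\Theta$. Hence
$$h\|T\|_{(s)}\le h\sum_{\nu\in S}\theta_\nu t_\nu+h\sum_{\nu\notin S}t_\nu\le\langle T,\bar C(\theta)\rangle\le\langle P,\bar C(\theta)\rangle+\varepsilon\le\frac{hs}{|S|}+\varepsilon. \tag{2}$$
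The third inequality uses accuracy and the fact that $T$ and $P$ have the same marginals. ∎

The lemma also rules out approximate sparsity, since it bounds the mass carried by the largest entries.

## 5 Theoretical bounds

**Upper bounds.** Our first theorem gives three settings of the regularizer.

**Theorem 1** (Smooth and sparse plans). *Let $\mathcal C\subseteq[0,1]^N$. In each case below, $k,\sigma,\lambda$ can be chosen so that the following holds with probability at least $1-2/N$. The function $\Omega$ is an $(\varepsilon,L)$-regularizer, and $T_\Omega(a,b,C)$ has at most $s$ nonzeros simultaneously for all marginals $(a,b)$ and all $C\in\mathcal C$.*

*(i) For any $\mathcal C$,*
$$L=\frac{1000\log N}\varepsilon,\qquad s=O\Big((m+n)\log\frac{\log N}\varepsilon+\log\mathcal N\Big(\mathcal C,\frac{\varepsilon}{200\log N}\Big)\Big).$$

*(ii) For $\mathcal C$ of dimension $p$ with constant $R$, and any integer $D\le s<N$,*
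$$L=\frac{1200\log N}{\varepsilon}\Big(\frac{2000R\log N}\varepsilon\Big)^{2D/(s+1-D)} .$$

*(iii) In the setting of (ii), with $\kappa$ depending only on $m,n,R$,*
$$L=\kappa\,\varepsilon^{-1-p/(s+1-D)} .$$

The proof is in Appendix A.4. The parameters depend on $\mathcal C$ only through a bound on its covering numbers. The uniformity in $C$ matters for learning, because a trained cost depends on the noise $\Xi$.

**Lower bounds.** Our second theorem applies to arbitrary solvers, including those tailored to the family and the marginals.

**Theorem 2** (Limits of sparsity). *Let $0\le p\le(m-1)(n-1)$.*

*(i) There are marginals and a convex family $\mathcal C$ of dimension $p$, with $R=1$, such that every continuous $\varepsilon$-accurate solver that is $s$-sparse on $\mathcal C$ has*
$$s\ge(1-4\varepsilon)D.$$
*For $\mathcal C=[0,1]^N$ and uniform marginals, the bound is $s\ge(1-\varepsilon)mn$.*

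*(ii) Let $D\le s<K\le N$ be integers, let $\eta=1-s/K$, and suppose $\varepsilon\le\eta/8$. There are marginals and a family $\mathcal C$ of dimension $p$, with $R=1$, such that every $\varepsilon$-accurate, $L$-Lipschitz solver that is $s$-sparse on $\mathcal C$ has*
$$L\ge\eta\Big(\frac\eta{8\varepsilon}\Big)^{1+p/(K-D)} .$$

The proof is in Appendix A.5. Part (i) shows that some restriction on the costs is unavoidable.

**The exact trade-off.** For given marginals and a given family, consider the infimum of the Lipschitz constants of $\varepsilon$-accurate solvers that are $s$-sparse on the family. Let $L^\star(s,p,\varepsilon)$ be its supremum over all marginals and all families of dimension $p$ with $R=1$.

**Corollary 1** (Sparsity threshold). *Fix $m,n$, $p\le(m-1)(n-1)$ and $s<mn$. For all sufficiently small $\varepsilon$,*
$$L^\star(s,p,\varepsilon)=\begin{cases}\infty,& s<D,\\[2pt] \Theta\big(\varepsilon^{-1-p/(s+1-D)}\big),& s\ge D,\end{cases}$$
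*with constants depending only on $m,n$. In the second case, a strongly convex regularizer attains this order.*

*Proof.* For $s<D$, use Theorem 2(i) with $\varepsilon<1/(4D)$. For $s\ge D$, use Theorem 1(iii), and Theorem 2(ii) with $K=s+1$. ∎

The trade-off persists for large problems. For $D\le s\le N/2$ and $\varepsilon\le1/16$, taking $K=2s$ gives $L\ge\frac12(16\varepsilon)^{-1-p/(2s)}$. A solver as smooth as entropy therefore needs $s$ to be at least of order $p\log(1/(16\varepsilon))/\log\log N$. So the logarithmic dependence on $\varepsilon$ in Table 1 cannot be removed.

## 6 Applications

### 6.1 Point clouds

Let $\mathcal C_d$ consist of the costs $c_{ij}=\frac14\|x_i-y_j\|_2^2$, with all points in the unit ball of $\mathbb R^d$. Below, we say that $s$ nonzeros are *needed* if, for some marginals, every continuous $\varepsilon$-accurate solver has at least $s$ nonzeros at some cost in the family.

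**Theorem 3** (Nonzeros per point). *The following hold on $\mathcal C_d$.*

*(i) For every $\eta>0$, there is an $(\varepsilon,L)$-regularizer with $L=(O(\log N/\varepsilon))^{1+2/\eta}$ whose plans have at most $(1+\eta)(d+1)(m+n)$ nonzeros. If $m,n\ge d+2$, then*
$$(1-16\varepsilon\sqrt d)\,(d+1)\,(m+n-2d-2)$$
*nonzeros are needed.*

*(ii) There is an $(\varepsilon,1000\log N/\varepsilon)$-regularizer whose plans have*
$$O\big((m+n)\min\{d,\varepsilon^{-2}\log^3N\}\log(\log N/\varepsilon)\big)$$
*nonzeros. If $m,n\ge4$ and $\varepsilon\le1/32$, then $\frac14(m+n)\min\{d,(32\varepsilon)^{-2},\frac m4,\frac n4\}$ nonzeros are needed.*

*(iii) If $d+1$ divides $n$, then $(1-16\varepsilon\sqrt d)(d+1)m$ nonzeros are needed already for uniform marginals.*

The proof is in Appendix A.6. For color transfer, where $d=3$, the threshold is asymptotically four nonzeros per color, against one for unregularized OT. In high dimension, the number of nonzeros remains nearly linear in $m+n$ at any fixed accuracy.

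### 6.2 Convex cost families

For convex families, the two directions can be compared family by family. Let $\mathcal K\subseteq[0,1]^N$ be compact and convex. Let $v(h)$ be the largest size of a set $S$ of entries such that the projection of $\mathcal K$ onto $\mathbb R^S$ contains an axis-parallel cube of side $h$. We allow a fixed base cost $C_0\in[0,1]^N$ and consider $\mathcal C=\frac12(C_0+\mathcal K)$.

**Theorem 4** (Cubes are the only obstruction). *For some $C_0$, at least $\max\{m,n,v(8\varepsilon)/2\}$ nonzeros are needed. For every $C_0$, there is an $(\varepsilon,1000\log N/\varepsilon)$-regularizer whose plans on $\mathcal C$ have*
$$O\Big(\Big(m+n+v\big(\tfrac{\varepsilon}{400\log N}\big)\Big)\log^2\frac N\varepsilon\Big)$$
*nonzeros.*

The proof is in Appendix A.7.

### 6.3 Other linear programs

The regularizer does not depend on the transport constraints. Let $N\ge4$, and let $E$ be a matrix with $N$ columns whose row space contains the all-ones vector.

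**Theorem 5** (Linear programs). *Let $\mathcal C\subseteq\mathbb R^N$ be an affine subspace of dimension $p$. There is an $(\varepsilon,1000\log N/\varepsilon)$-regularizer $\Omega$ with the following property. For all $C\in\mathcal C$ and all feasible $g$, the minimizer of $\langle T,C\rangle+\Omega(T)$ over $\{T\in\triangle^N:ET=g\}$ has $O((\operatorname{rank}E+p)\log N)$ nonzeros.*

The proof is in Appendix A.8. The theorem allows unbounded costs and covers multi-marginal OT. For $N$ fixed keys in $\mathbb R^d$, it gives a replacement for the softmax with the same order of smoothness and $O(d\log N)$ nonzero weights for every query.

## 7 Related work

**Regularized OT.** Sparsity of quadratically regularized OT has mostly been studied for marginals with densities. There, the support has width of order $\gamma^{1/(d+2)}$ at regularization strength $\gamma$ (González-Sanz, Gvalani and Koch, 2026; González-Sanz and Nutz, 2026). These results describe the geometry of the support and do not count nonzeros for worst-case discrete inputs. Other sparse approaches use deformed entropies (Bao and Sakaue, 2022), kernel truncation (Schmitzer, 2019) or kernel subsampling (Li et al., 2023). Theorem 2 shows that a hard budget on all costs, as sought by Liu et al. (2023), cannot be met by a continuous, feasible and accurate solver unless the budget is nearly $mn$.

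**Smoothed maxima.** Epasto et al. (2020) found the optimal trade-off between accuracy and smoothness on the simplex. Their operator vanishes on entries far from the maximum, but it is dense at ties. The same is true of the differentiable top-$k$ operators of Sander et al. (2023). We add the support size as a third quantity.

**Random perturbations.** Breaking ties with noise goes back at least to the isolation lemma (Mulmuley et al., 1987). Using memorylessness to bound near-ties is a known device (Kalai and Vempala, 2005; Miller et al., 2015), and Lemma 1 is a uniform version of it. Noise has been combined with regularization to relax discrete sampling (Mena et al., 2018; Paulus et al., 2020). The conjugate of $f_0$ is a shifted entropy, familiar from online algorithms (Buchbinder et al., 2014). We are not aware of an earlier use of the second term of $f$.

**Topological obstructions.** Lemma 2 resembles the fixed-point argument for deterministic calibration (Kakade and Foster, 2008). Related topological arguments give dimension-dependent lower bounds for list replicability (Chase et al., 2023).

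## 8 Conclusion

We showed that smooth OT needs $m+n-1+p$ nonzero entries on cost families of dimension $p$. A random strongly convex regularizer attains this threshold, as well as the optimal dependence on accuracy above it.

Several questions remain. Our constants are not optimized, and we have not tested the regularizer empirically. At the smoothness of entropy, our bounds leave gaps of powers of $\log\log N$, and the factor $\log(1/\varepsilon)$ is shown to be necessary only for the term $p$. The exponent in Corollary 1 is a worst case over families and may be smaller for point clouds. Finally, each update of our algorithm still inspects all $mn$ scores, and it would be useful to find the active entries faster.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

**Oscillation.** Since $f\ge f_0$, every $T\ge0$ satisfies
$$f^*(T)\le f_0^*(T)=\sum_\nu\varphi(t_\nu),\qquad\text{where }\varphi(t)=\int_0^t\log(1+ky)\,dy .$$
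Hence $f^*\le\log(1+k)$ on $\triangle^N$. If all entries of $U$ equal $-\log(N/k)$, then $U\le0$ and $Z(U)=1\le A$, so $f(U)=0$. Hence $f^*\ge-\log(N/k)$ on $\triangle^N$. It follows that
$$\operatorname{osc}\Omega\le w\log(2N)+\gamma\ell\le2\gamma\ell=\varepsilon .$$
A closed convex function that is finite on a simplex is continuous on it (Rockafellar, 1970, Theorem 10.2). So $\Omega$ is continuous.

**Strong convexity.** Let $T,T'\in\triangle^N$ have positive entries. They lie in the interior of the domain of $f^*$, so there are subgradients $U\in\partial f^*(T)$ and $U'\in\partial f^*(T')$. Equivalently, $T=\nabla f(U)$ and $T'=\nabla f(U')$.

The second term of (1) has total mass $[Z-A]_+$. Therefore $Z(U)\le A+1$ and $Z(U')\le A+1$. By convexity, $Z\le A+1$ on the segment between $U$ and $U'$.

This segment splits into finitely many intervals on whose interiors the conditions $u_\nu>0$ and $Z>A$ do not change. Put $Q=e^U/k$ at a point $U$ of such an interval. There, (1) agrees with a smooth expression whose Jacobian is
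$$H=\operatorname{diag}\big(Q_\nu\mathbf 1_{u_\nu>0}\big)+\mathbf 1_{Z>A}\Big[\Big(1-\frac AZ\Big)\operatorname{diag}(Q)+\frac A{Z^2}QQ^\top\Big]\succeq0 .$$
For $\|V\|_\infty\le1$, we have $\langle V,HV\rangle\le2Z\le2(A+1)$.

Let $\bar H$ be the average of $H$ over the segment, so that $T-T'=\bar H(U-U')$. Take $V=\operatorname{sign}(T-T')$. The Cauchy–Schwarz inequality for $\bar H$ gives
$$\|T-T'\|_1^2=\langle V,\bar H(U-U')\rangle^2\le2(A+1)\,\langle T-T',U-U'\rangle .$$
Integrating along segments shows that $f^*$ is $\frac1{2(A+1)}$-strongly convex in the 1-norm on the relative interior of $\triangle^N$. Continuity extends this to $\triangle^N$. Multiplying by $w$ and adding a linear term gives the claim. ∎

### A.2 Proof of Proposition 2

The gradient of $\Phi$ is $(a-T\mathbf 1,\ b-T^\top\mathbf 1)$, with $T=T(\alpha,\beta)$. So its maximizers are exactly the pairs with $T(\alpha,\beta)\in\mathcal U(a,b)$.

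To find one, minimize $\langle T,C-\gamma\Xi\rangle+w\sum_\nu\varphi(t_\nu)$ over $\mathcal U(a,b)$. The objective is differentiable near this polytope and the constraints are linear, so KKT multipliers $(\alpha,\beta)$ exist. The KKT conditions read $\log(1+kt_\nu)\ge u_\nu(\alpha,\beta)$, with equality when $t_\nu>0$. This says that the minimizer is $T(\alpha,\beta)$.

Now suppose that $U=U(\alpha,\beta)$ has $\operatorname{cnt}(U)\le\sigma$. Each nonzero entry of $T$ contributes 1 to the count, so there are at most $\sigma$ of them. Since $e^u=\min\{1,e^u\}+[e^u-1]_+$ and $T$ has mass 1,
$$Z(U)=\operatorname{cnt}(U)/k+1\le A. \tag{3}$$
By (1), $T=\nabla f(U)$, so $U\in\partial f^*(T)$. For every $T'\in\mathcal U(a,b)$, we obtain
$$\Omega(T')-\Omega(T)\ge\langle wU-\gamma\Xi,\,T'-T\rangle=\langle\alpha\oplus\beta-C,\,T'-T\rangle=-\langle C,T'-T\rangle .$$
Thus $T=T_\Omega(a,b,C)$. ∎

### A.3 Proof of Lemma 1

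Define
$$\psi(x)=\begin{cases}\lambda\min\{1,e^{x+1}\},&x\le2,\\-1,&x>2.\end{cases}$$

**One coordinate.** We claim that $\mathbb E\,e^{\psi(y+q\xi)}\le1$ for every real $y$. This is clear for $y\ge2$.

For $y<2$, put $\pi=\mathbb P(y+q\xi>2)$. The density of $y+q\xi$ on $(y,\infty)$ is $\frac\pi qe^{(2-x)/q}$. Also, $e^{\lambda z}-1\le ze^\lambda$ for $z\in[0,1]$. Therefore
$$\mathbb E\,e^{\psi(y+q\xi)}-1\le\pi\Big[\frac{e^\lambda}q\int_{-\infty}^2\min\{1,e^{x+1}\}\,e^{(2-x)/q}\,dx-(1-e^{-1})\Big].$$
Split the integral at $-1$. Since $q>24$, it is at most $e^{3/q}\big(3+\frac1{1-1/q}\big)<5$. The bracket is then less than $\frac59-(1-e^{-1})<0$, which proves the claim.

**Union bound.** Fix at most $M$ centers of a radius-1 cover of $\operatorname{clip}\mathcal Y$. By independence and Markov's inequality, with probability at least $1-1/N$, every center $Y'$ satisfies
$$\sum_\nu\psi(y'_\nu+q\xi_\nu)\le\log(NM). \tag{4}$$
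Moreover, $\mathbb P(\max_\nu\xi_\nu>\ell)\le Ne^{-\ell}=1/N$. We now assume both (4) and $\max_\nu\xi_\nu\le\ell$.

**Conclusion.** Let $U=Y+q\Xi$ be as in the statement. Then $y_\nu\le u_\nu\le\log(1+k)\le\ell$, so clipping can only raise entries of $Y$. Set $\tilde U=\operatorname{clip}(Y)+q\Xi$. We have $\tilde U\ge U$, and $\tilde u_\nu\le0$ wherever the two differ. Hence
$$\sum_\nu[e^{\tilde u_\nu}-1]_+=k,\qquad\operatorname{cnt}(U)\le\operatorname{cnt}(\tilde U).$$

Choose a center $Y'$ such that $U'=Y'+q\Xi$ satisfies $\|\tilde U-U'\|_\infty\le1$. Let $J=\{\nu:u'_\nu>2\}$. For $\nu\in J$, we have $e^{\tilde u_\nu}-1>1$, so $|J|\le k-1$. For $\nu\notin J$, we have $\lambda\min\{1,e^{\tilde u_\nu}\}\le\psi(u'_\nu)$. By (4),
$$\operatorname{cnt}(\tilde U)\le|J|+\frac{\log(NM)+|J|}\lambda\le2(k-1)+\frac{\log(NM)}\lambda .\qquad∎$$

### A.4 Proof of Theorem 1

We use two lemmas. The first confines the dual variables to a box, and the second covers the resulting scores. Call $(\alpha,\beta)$ *balanced* if $T(\alpha,\beta)$ has total mass 1, $\operatorname{osc}\alpha\le2$ and $\operatorname{osc}\beta\le2$.

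**Lemma 3** (Bounding the dual variables). *Suppose that $\max_\nu\xi_\nu\le\ell$, that $C\in[0,1]^N$, and that $T(\alpha,\beta)$ has total mass 1. If every row has a positive entry, then $\operatorname{osc}\alpha\le2$. The same holds for columns and $\beta$. Every balanced pair can be shifted, without changing $\alpha\oplus\beta$, so that*
$$\alpha_1=0,\qquad\alpha\in[-2,2]^m,\qquad\beta\in[-\tfrac92,\tfrac32]^n. \tag{5}$$

*Proof.* All scores are at most $\log(1+k)$. Also $w\log(1+k)\le\frac12$ and $0\le\gamma\xi_\nu\le\frac12$. So $\alpha_i+\beta_j\le\frac32$ for every entry, while $\alpha_i+\beta_j>-\frac12$ at positive entries.

If $t_{ij}>0$, subtracting these inequalities in column $j$ gives $\alpha_{i'}-\alpha_i\le2$ for all $i'$. This proves the claim for rows, and columns are symmetric.

For a balanced pair, shift so that $\alpha_1=0$. Then $|\alpha_i|\le2$ and $\beta_j\le\frac32$. Some entry is positive, so some $\beta_j$ exceeds $-\frac52$. As $\operatorname{osc}\beta\le2$, all entries of $\beta$ are at least $-\frac92$. ∎

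Let $\mathcal Y$ be the set of matrices $(\alpha\oplus\beta-C)/w$ with $C\in\mathcal C$ and $(\alpha,\beta)$ as in (5).

**Lemma 4** (Covering the scores). *An affine subspace $\mathcal A\subseteq\mathbb R^N$ of dimension $r$ satisfies $\mathcal N(\operatorname{clip}\mathcal A,\frac12)\le(2qN\ell)^r$. Moreover, $\mathcal N(\operatorname{clip}\mathcal Y,1)\le M$, where*
$$M=\mathcal N(\mathcal C,w/2)\cdot\min\{13/w,\ 2qN\ell\}^{m+n-1}. \tag{6}$$

*Proof.* Round each clipped entry to the nearest integer, breaking ties downward. The result is determined by the truth values of the inequalities $y_\nu>z$, for half-integers $z\in[-q\ell,\ell]$. There are $n_0\le N((q+1)\ell+1)$ such inequalities. By the usual bound for hyperplane arrangements, they have at most
$$\sum_{i\le r}\binom{n_0}i\le(n_0+1)^r\le(2qN\ell)^r$$
truth patterns on $\mathcal A$. This proves the first claim.

For the second, replace $C$ by a center of a radius-$w/2$ cover of $\mathcal C$. This moves the scores by at most $\frac12$. For a fixed center, the scores lie in an affine space of dimension $m+n-1$, so the first claim applies.

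Alternatively, round each of the $m+n-1$ free variables in (5) to within $w/4$. This needs at most $\lceil12/w\rceil\le13/w$ values per variable and moves the scores by at most $\frac12$. Since clipping is 1-Lipschitz, both bounds in (6) follow. ∎

**Proof of the theorem.** Suppose that the parameters satisfy
$$\sigma\ge\min\{N,\ 2(k-1)+\log(NM)/\lambda\}. \tag{7}$$
The soft count never exceeds $N$. So Lemmas 1, 3 and 4 show that, with probability at least $1-2/N$,
$$\max_\nu\xi_\nu\le\ell,\quad\text{and}\quad\operatorname{cnt}(U(\alpha,\beta))\le\sigma\ \text{ for all }C\in\mathcal C\text{ and all balanced }(\alpha,\beta). \tag{8}$$
For positive marginals, every maximizer of $\Phi$ is balanced by Lemma 3. Propositions 1 and 2 then give at most $\lfloor\sigma\rfloor$ nonzeros, with
$$L=2(2+\sigma/k)/w .$$
It remains to choose the parameters.

*(i)* Take $\lambda=1$, so that $w=\varepsilon/(36e\log N)$ and $w/2\ge\varepsilon/(200\log N)$. Take $k=\min\{N,\lceil\log(NM)\rceil\}$ and $\sigma=3k$. Then (7) holds and $L=10/w\le1000\log N/\varepsilon$. The bound on $s$ follows from (6), using the term $13/w$.

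*(ii)* Put $\tau=s+1-D\ge1$ and $B=117eR/\gamma$. We have $N\le e^D$ and $M\le(13R/w)^D$. Hence $NM\le(Be^\lambda)^D$ for every $\lambda$. Take
$$k=1+\lfloor\tau/4\rfloor,\qquad\lambda=1+\frac{2D}\tau\log B,\qquad\sigma=2(k-1)+D+\frac{D\log B}\lambda .$$
Then $k\le N$, condition (7) holds, and $\sigma<\frac\tau2+D+\frac\tau2=s+1$.

Since $k>\tau/4$, we have $2+\sigma/k\le6+4D/\tau\le6e^{2D/(3\tau)}$. Also $1/w=9eB^{2D/\tau}/\gamma$. Therefore
$$L\le\frac{108e}\gamma\big(e^{1/3}B\big)^{2D/\tau}.$$
Substituting $\gamma=\varepsilon/(4\log N)$ gives the stated bound.

*(iii)* Use the term $2qN\ell$ in (6). For every $\lambda$, it gives $NM\le\kappa_0\,\varepsilon^{-p}e^{\lambda D}$, where $\kappa_0\ge1$ depends only on $m,n,R$ (recall that $p<N$). Take
$$k=1,\qquad\lambda=1+\frac{\log(\kappa_0\varepsilon^{-p})}\tau,\qquad\sigma=D+\frac{\log(\kappa_0\varepsilon^{-p})}\lambda .$$
Then (7) holds and $\sigma<D+\tau=s+1$. Finally,
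$$L\le2(s+3)\,\frac{9e\,(\kappa_0\varepsilon^{-p})^{1/\tau}}\gamma\le\kappa\,\varepsilon^{-1-p/\tau}.\qquad∎$$

### A.5 Proof of Theorem 2

Let $S_0$ be the union of the first row and the first column. Let $S_1$ be a set of other entries, and put $S=S_0\cup S_1$. For $0<h\le\frac14$, let $\mathcal B_h$ be the box of costs that equal $\frac12$ on $S_0$, lie in $[\frac12-2h,\frac12+2h]$ on $S_1$, and equal 1 outside $S$.

For $\theta\in[0,1]^S$, define $C(\theta)\in\mathcal B_h$ by
$$c_{ij}(\theta)=\tfrac12+h(\theta_{ij}-\theta_{i1}-\theta_{1j}+\theta_{11}),\qquad(i,j)\in S.$$
Add to it the matrix with entries $-\frac12+h(\theta_{i1}+\theta_{1j}-\theta_{11})$, which has the form $\alpha\oplus\beta$. The result equals $h\theta$ on $S$ and is at least $\frac12-h\ge h$ elsewhere. So Lemma 2 applies.

*(i)* Take $|S_1|=p$ and $h=\frac14$. Then $\mathcal N(\mathcal B_h,r)\le\lceil1/(2r)\rceil^p\le r^{-p}$ for $r\le1$. Since $|S|=D$, Lemma 2 gives $s\ge(1-4\varepsilon)D$. For the full cube, apply Lemma 2 with $S$ equal to the set of all entries, $C(\theta)=\theta$ and $h=1$.

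*(ii)* Take $|S|=K$, so that $|S_1|=p+K-D$. Set
$$h=2\varepsilon/\eta\le\tfrac14,\qquad g=\big\lfloor(4h)^{-p/(K-D)}\big\rfloor\ge1 .$$
Divide each side of $\mathcal B_h$ into $g$ equal intervals, and let $\mathcal C$ be the grid of midpoints.

For $r\ge2h$, one ball covers $\mathcal C$. For $r<2h$,
$$\mathcal N(\mathcal C,r)\le\min\{g,4h/r\}^{p+K-D}\le g^{K-D}(4h/r)^p\le r^{-p}.$$
So $\mathcal C$ has dimension $p$, with $R=1$.

Lemma 2 gives $C\in\mathcal B_h$ with $\|T(C)\|_{(s)}\le1-\eta/2$. Choose $C'\in\mathcal C$ with $\|C-C'\|_\infty\le2h/g$. The plan $T(C')$ puts all its mass on at most $s$ entries, and $T(C)$ puts at most $1-\eta/2$ on those entries. Hence $\|T(C)-T(C')\|_1\ge\eta$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we conclude that
$$L\ge\frac{\eta g}{2h}\ge\eta\,(4h)^{-1-p/(K-D)}.\qquad∎$$

### A.6 Proof of Theorem 3

**Upper bounds.** Moving each point by at most $r/2$ within the unit ball changes each cost by at most $r$. For $r\le1$, the ball has an $r/2$-net of size at most $(5/r)^d$. Thus $\mathcal C_d$ has dimension $d(m+n)$ with $R=5$, and $D=(d+1)(m+n)-1$.

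Theorem 1(ii) with $s=\lfloor(1+\eta)D\rfloor$ proves the upper bound in (i), since $s+1-D>\eta D$. If this $s$ is at least $N$, entropy suffices.

For (ii), apply the lemma of Johnson and Lindenstrauss (1984) to the $m+n$ points and the origin. It gives a linear map into dimension $d'=O(r^{-2}\log N)$ that multiplies their squared distances by factors in $[1-r/2,1]$. The images lie in the unit ball, and the costs change by at most $r/2$. So
$$\mathcal N(\mathcal C_d,r)\le\mathcal N(\mathcal C_{d'},r/2)\le(10/r)^{d'(m+n)}.$$
Insert the better of our two covering bounds into Theorem 1(i).

**Lower bounds.** Let $z_0,\dots,z_d\in\mathbb R^d$ be unit vectors with pairwise inner products $-1/d$. For $\theta\in[0,1]^{d+1}$ with mean $\bar\theta$, define
$$x(\theta)=-\frac{\sqrt d}{2(d+1)}\sum_l\theta_lz_l .$$
We have $\|\sum_l\theta_lz_l\|_2^2=\frac{d+1}d\sum_l(\theta_l-\bar\theta)^2\le\frac{(d+1)^2}{4d}$, so $\|x(\theta)\|_2\le\frac14$. Also $\langle x(\theta),z_l\rangle=-(\theta_l-\bar\theta)/(2\sqrt d)$. Therefore
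$$\tfrac14\|x(\theta)-\tfrac14z_l\|_2^2=\chi(\theta)+h\theta_l,\qquad h=\frac1{16\sqrt d}, \tag{9}$$
where $\chi(\theta)$ does not depend on $l$. The left side is at most $\frac1{16}$, so $\chi(\theta)\le\frac1{16}$.

Fix a vector $o$ of length $\frac34$ and form two clusters.

- The first has $d+1$ fixed targets $o+\frac14z_l$ and $m-d-1$ movable sources $o+x(\theta)$.
- The second has $d+1$ fixed sources $-o+\frac14z_l$ and $n-d-1$ movable targets $-o+x(\theta)$.

Each movable point has its own parameter $\theta$, and all points lie in the unit ball. Let $S$ be the set of source–target pairs within a cluster, so that $|S|=(d+1)(m+n-2d-2)$.

Subtract $\chi(\theta)$ from the row or column of each movable point. By (9), the resulting cost has the form required by Lemma 2 on $S$. Points in different clusters are at distance at least 1. So outside $S$, the resulting cost is at least $\frac14-\frac2{16}\ge h$. Lemma 2 now gives the lower bound in (i).

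For (ii), use the same construction in a subspace of dimension $d''=\lfloor\min\{d,(32\varepsilon)^{-2},\frac m4,\frac n4\}\rfloor\ge1$. Then $m,n\ge d''+2$ and $16\varepsilon\sqrt{d''}\le\frac12$. Also $m+n-2d''-2\ge\frac12(m+n)$, which gives the claim.

For (iii), use only the first cluster, with all $m$ sources movable and $n/(d+1)$ targets at each fixed location. Sum the columns that share a location. This gives a continuous, $\varepsilon$-accurate plan for an $m\times(d+1)$ problem with uniform marginals, and it does not increase the number of nonzeros. Apply Lemma 2 with $S$ equal to the set of all entries. ∎

### A.7 Proof of Theorem 4

**Lower bound.** Positive marginals force at least $\max\{m,n\}$ nonzeros. Suppose that the projection of $\mathcal K$ onto a nonempty set $S$ contains the cube $\prod_{\nu\in S}[o_\nu,o_\nu+8\varepsilon]$. Lift its vertices to $\mathcal K$ and interpolate multilinearly. This gives a continuous map $\theta\mapsto X(\theta)\in\mathcal K$ with $x_\nu(\theta)=o_\nu+8\varepsilon\theta_\nu$ on $S$.

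Let $C_0$ equal $1-8\varepsilon-o_\nu$ on $S$ and 1 elsewhere. Subtract the constant $(1-8\varepsilon)/2$ from $\frac12(C_0+X(\theta))$. The resulting matrix $\bar C(\theta)$ equals $4\varepsilon\theta$ on $S$ and has entries in $[4\varepsilon,1]$ elsewhere.

Since $S$ may miss some rows or columns, we modify $P$ in Lemma 2. Mix the uniform distribution on $S$, with weight $1-\varepsilon$, and the uniform distribution on all entries, with weight $\varepsilon$. The marginals of this mixture are positive. Only the last step of (2) changes, by an additive $\varepsilon$. An $s$-sparse solver therefore satisfies $4\varepsilon\le4\varepsilon s/|S|+2\varepsilon$, that is, $s\ge|S|/2$.

**Upper bound.** A set $S$ is *shattered at margin $\rho$* if there are levels $(o_\nu)_{\nu\in S}$ with the following property: for every $\zeta\in\{\pm1\}^S$, some $X\in\mathcal K$ has $\zeta_\nu(x_\nu-o_\nu)\ge\rho$ for all $\nu\in S$. Let $\operatorname{fat}(\rho)$ be the largest size of such a set. For $r\in(0,1)$,
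$$\log\mathcal N(\mathcal K,r)=O\big((1+\operatorname{fat}(r/4))\log^2(N/r)\big)$$
(Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).

If $S$ is shattered, the support function of the projection of $\mathcal K$ dominates that of $o+[-\rho,\rho]^S$. The projection is compact and convex, so it contains this cube. Thus $\operatorname{fat}(r/4)\le v(r/2)$. Since $\mathcal N(\mathcal C,r)\le\mathcal N(\mathcal K,r)$, Theorem 1(i) completes the proof. ∎

### A.8 Proof of Theorem 5

Take $\lambda=1$, and let $\mathcal Y$ consist of all vectors $(E^\top\alpha-C)/w$ with $C\in\mathcal C$. This is an affine space of dimension at most $r=\operatorname{rank}E+p$. By the first claim of Lemma 4, Lemma 1 applies with $M=(2qN\ell)^r$.

Take $k=\min\{N,\lceil\log(NM)\rceil\}$ and $\sigma=3k=O(r\log N)$. Fix a realization of $\Xi$ in the event of Lemma 1. Proposition 1 gives $L=10/w\le1000\log N/\varepsilon$.

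The KKT argument in Appendix A.2 uses only that the constraints are linear. It gives a feasible vector $T=\frac1k[e^U-1]_+$ with $U\in\mathcal Y+q\Xi$. By Lemma 1, $\operatorname{cnt}(U)\le\sigma$. The rest of Appendix A.2, with $E^\top\alpha$ in place of $\alpha\oplus\beta$, shows that $T$ is the regularized minimizer and has at most $\sigma$ nonzeros. ∎

## B Alternating maximization with sparse iterates

**Block updates.** Start from $\beta=0$ and maximize $\Phi$ alternately in $\alpha$ and in $\beta$. Given $\beta$, the update of $\alpha_i$ solves
$$\sum_j\Big[e^{\alpha_i/w}\,e^{(\beta_j-c_{ij}+\gamma\xi_{ij})/w}-1\Big]_+=k\,a_i .$$
The left side is piecewise linear in $e^{\alpha_i/w}$, and strictly increasing where it is positive. The solution is therefore unique and can be found by sorting. The update of $\beta$ is symmetric.

**Proposition 3** (Convergence). *Assume the event (8), and let $C\in\mathcal C$ and $L=2(A+1)/w$. After every update, $T=T(\alpha,\beta)$ has at most $\sigma$ nonzeros. For every $\delta>0$, one of the first $2\lceil2eL/\delta\rceil$ iterates satisfies*
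$$\|T\mathbf 1-a\|_1+\|T^\top\mathbf 1-b\|_1\le\delta .$$

*Proof.* After an update, the plan has mass 1, and the updated block has oscillation at most 2 by Lemma 3. By induction, every iterate is balanced. So (8) gives the sparsity bound, and (3) gives $Z\le A$.

For the rate, we follow the scheme used for Sinkhorn's algorithm by Dvurechensky et al. (2018). At iterate $t$, one block of $\nabla\Phi$ vanishes. Let $r_t$ be the other block, let $\delta_t=\|r_t\|_1\le2$, and let $\Delta_t$ be the gap to $\max\Phi$.

Move the corresponding variable by $x\operatorname{sign}(r_t)$, with $0\le x\le w$. Each score changes by at most 1, so $Z\le eA$ along the move. Since $F''(u)\le e^u$, the objective increases by at least $x\delta_t-eAx^2/(2w)$. Take $x=w\delta_t/(eA)\le w$. The exact update does at least as well, so
$$\Delta_t-\Delta_{t+1}\ge\frac{w\delta_t^2}{2eA}\ge\frac{\delta_t^2}{eL}. \tag{10}$$

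The entries of $r_t$ sum to zero. In each block, the difference between the iterate and a maximizer has oscillation at most 4. Concavity therefore gives $\Delta_t\le2\delta_t$.

Combining this with (10), we get $1/\Delta_{t+1}\ge1/\Delta_t+1/(4eL)$ as long as the gaps are positive. Hence $\Delta_{t+1}\le4eL/t$. Summing (10) over the iterates $t+1,\dots,2t$ now gives
$$\min_{t<t'\le2t}\delta_{t'}\le\frac{2eL}t .$$
Taking $t=\lceil2eL/\delta\rceil$ proves the claim. ∎

In the setting of Theorem 1(i), this is $O(\log N/(\varepsilon\delta))$ updates for $\delta\le1$. It matches the bound of Dvurechensky et al. (2018) for Sinkhorn's algorithm at the same accuracy.
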